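# A Short Proof that Smoothed Bicriteria Pareto Sets Survive Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider bicriteria problems whose solutions are subsets of an $m$-element set. The costs and weights of the elements are independent non-negative random variables with expectation at most $1$ and density at most $\phi$, where $\phi\ge1$. Ackermann, Newman, Röglin, and Vöcking showed that, with probability at least $1-p$, no Pareto optimal solution is lost when these numbers are rounded after $\Theta(\log(m\phi/p))$ bits. Hence a pseudopolynomial algorithm for the Pareto set yields one that runs in time polynomial in the input size, $\phi$, and $1/p$ and fails with probability at most $p$. We give a short proof of this theorem from first principles. It consists of a telescoping sum and the threshold argument of the isolation lemma, applied to all weight budgets at once. It also gives a stronger conclusion: with probability at least $1-p$, rounding after $\lceil\log_2(16m^4\phi^2/p)\rceil$ bits does not change the Pareto set at all.

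*Key words:* Multicriteria Optimization, Pareto Curve, Smoothed Analysis, Isolation Lemma

## 1 Introduction

An instance of a *bicriteria optimization problem* $\Pi$ consists of a set $E$ of $m\ge 1$ edges, a non-empty family $\mathcal S\subseteq 2^E$ of solutions, and costs and weights $c,w:E\to\mathbb R_+$. Typical families are the spanning trees, the $s$-$t$-paths, and the perfect matchings of a graph. Both $c(S)=\sum_{e\in S}c(e)$ and $w(S)=\sum_{e\in S}w(e)$ are to be minimized.

One way to treat such a problem is to list all reasonable trade-offs. A solution is *Pareto optimal* if no other solution is at least as good in both criteria and better in one. These solutions form the *Pareto set* $\mathcal P(c,w)$, and their cost/weight pairs form the *Pareto curve*. A *reduced* Pareto set keeps one solution for each point of the curve.

Another way is to fix a non-decreasing function $f$ and minimize $f(c(S),w(S))$. This is the *decision maker's problem* $f$-$\Pi$. One of its optimal solutions is always Pareto optimal, so it can be solved by scanning the Pareto set, provided that $f$-values can be compared.

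The Pareto set can be exponentially large. The main theorem of Ackermann, Newman, Röglin, and Vöcking [1, Theorem 6 and Corollary 7] says that on randomly perturbed inputs it can nevertheless be generated in polynomial time, with small failure probability, whenever a pseudopolynomial algorithm is available. The purpose of this paper is to give a simple proof of that theorem.

### 1.1 Previous Work

Smoothed analysis is due to Spielman and Teng [12]. Beier and Vöcking [4] bounded the expected size of a perturbed bicriteria Pareto set by $O(m^4\phi)$. In [5] they studied the effect of rounding on a problem with a single objective and a fixed budget constraint. Their tools are the *winner*, *loser*, and *feasibility gap*. The winner gap is a continuous counterpart of the isolation lemma of Mulmuley, Vazirani, and Vazirani [8].

The proof in [1] builds on both papers. It first bounds the smallest distance between Pareto optimal solutions for long-tailed distributions, using a theorem of [4] and a lemma extracted from its proof. It passes to general distributions by altering their tails. It then lays a grid of budgets over the Pareto curve and applies the winner and loser gap bounds of [5] at every grid point. Balancing three failure events leads to a precision of $\log(\alpha m^9\phi^3/p^5)$ bits for a constant $\alpha$.

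Beier, Röglin, and Vöcking [3] later simplified the bound on the size of the Pareto set and improved it to $O(m^2\phi)$; see also [2]. The simplest version we know is the one in Röglin's survey [10], which gives $m^2\phi+1$ for coefficients in $[0,1]$. It cuts the range of one criterion into $k$ intervals and uses a loser gap to bound the probability that an interval contains a Pareto optimal solution. It then bounds the probability that two solutions share an interval and lets $k$ tend to infinity. This shortens one ingredient of [1], but a bound on the size does not by itself say what rounding does. Polynomial size bounds for any constant number of criteria were obtained, by more involved arguments, in [11,7,6].

Papadimitriou and Yannakakis [9] characterized when the Pareto curve admits an FPTAS. It is shown in [1], and independently in a similar form by Tsaggouris and Zaroliagis [13], that such an FPTAS carries over to $f$-$\Pi$ if $f$ grows at most quasi-polynomially.

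### 1.2 Our Results

We prove the main theorem of [1] in the input model of that paper, without using any earlier result on smoothed analysis. The proof has two short lemmas. Both rest on the same decomposition of the solutions into those that contain an edge $e$ and those that do not.

The first lemma bounds the expected size of the Pareto curve. This bound is known [3,10], but our proof replaces the intervals, the loser gap, the collision estimate, and the limit by one telescoping sum. The second lemma shows that, with high probability, the cheapest solution within a weight budget wins by a clear margin for *every* budget. The theorem follows by applying the second lemma once to each criterion. No grid of budgets and no distinction between types of distributions is needed.

Several ideas are borrowed. Comparing $c(e)$ with a threshold determined by the other costs is the argument of [8,5]. Charging a Pareto optimal solution to an edge in which it differs from its neighbor follows [3,10], and summing the gaps along the curve goes back to [4]. Rounding one criterion after the other is done in [1] for a single budget. What we add is that the isolation thresholds of all budgets can be read off from two smaller Pareto curves, so that there are few of them, and that the same two curves give the size bound directly.

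As by-products, we obtain equality of the exact and the rounded Pareto set, where [1] has an inclusion, and a linear tail bound for the smallest gap, where [1] has a cube root. Section 2, which is independent of the rest, also shortens the calculation behind the approximation theorem of [1]. We do not revisit the hardness results of that paper.

## 2 Approximating Bicriteria Optimization Problems

In this section only, costs and weights are non-negative rationals given in binary. An FPTAS for the Pareto curve is an algorithm that, given $\eta>0$, runs in time polynomial in the input size and $1/\eta$. It returns a list of solutions that matches every Pareto optimal solution up to a factor of $1+\eta$ in both criteria. Let $\ell(x)=1+|\ln x|$ for $x>0$, and let $\ell(0)=1$.

**Definition 1** *A non-decreasing function $f:\mathbb R_+^2\to\mathbb R_+$ is* quasi-polynomially bounded *if there are constants $K,d\in\mathbb N$ such that*
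$$x\,\frac{\partial f(x,y)}{\partial x}\le K\,\ell(x)^d\,\ell(y)^d\,f(x,y)\qquad\text{for all }x>0,\ y\ge0,$$
*and the same holds with the roles of the two arguments exchanged.*

The definition in [1] has $\ln$ in place of $\ell$ and is applied there only to arguments whose logarithm is at least $1$. Using $\ell$ weakens the requirement for positive arguments and gives it a meaning at zero.

**Theorem 2 ([1, Theorem 4])** *Let $f$ be quasi-polynomially bounded, and assume that the $f$-values of two solutions can be compared in polynomial time or by an oracle. If the Pareto curve of $\Pi$ has an FPTAS, then so does $f$-$\Pi$.*

**PROOF.** Every non-zero total cost or weight lies between the smallest positive coefficient and the sum of all coefficients. Hence we can compute an integer $L$, polynomial in the input size, such that $\ell\le L$ on $[v,2v]$ for every total cost or weight $v$. Given $\varepsilon\in(0,1]$, put $M=KL^{2d}$ and $\eta=\varepsilon/(4M)$. Run the FPTAS with accuracy $\eta$ and return the listed solution of least $f$-value.

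Let $(x,y)$ be the cost and weight of an optimal solution that is Pareto optimal. For $0\le s\le\ln(1+\eta)$, the function $g(s)=f(x\exp(s),y)$ satisfies $g'\le Mg$, so $g(s)\exp(-Ms)$ is non-increasing. Thus, multiplying the first argument by $1+\eta$ increases $f$ by a factor of at most $\exp(M\eta)$. The same then holds for the second argument. The returned value is therefore at most
$$f\big((1+\eta)x,(1+\eta)y\big)\le\exp(\varepsilon/2)\,f(x,y)\le(1+\varepsilon)f(x,y).\qquad\square$$

## 3 Smoothed Analysis of Bicriteria Problems

### 3.1 Probabilistic Input Model

We use the *$\phi$-perturbed inputs* of [1], where $\phi\ge1$. The family $\mathcal S$ is arbitrary and fixed. The $2m$ numbers $c(e)$ and $w(e)$ are independent and non-negative. Each has expectation at most $1$ and a density bounded by $\phi$. An algorithm reads their bits from an oracle at unit cost, and the input size refers to the description of $E$ and $\mathcal S$.

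We use the density bound in only one way: if all other numbers are fixed, then $c(e)$ falls into a given interval of length $\lambda$ with probability at most $\phi\lambda$, and so does $w(e)$.

### 3.2 Generating the Pareto Set

Let $\lfloor c\rfloor_b$ and $\lfloor w\rfloor_b$ be obtained by rounding every coefficient down to a multiple of $2^{-b}$. We write $\mathcal P=\mathcal P(c,w)$ and $\mathcal P_b=\mathcal P(\lfloor c\rfloor_b,\lfloor w\rfloor_b)$.

**Theorem 3** *Let $0<p<1$, and let $b\ge\log_2(16m^4\phi^2/p)$ be an integer. On a $\phi$-perturbed input, with probability at least $1-p$, we have $\mathcal P=\mathcal P_b$ and no two members of $\mathcal P_b$ have the same rounded cost/weight pair.*

This contains Theorem 6 of [1], which asserts $\mathcal P\subseteq\mathcal P_b$ for $b=\Theta(\log(m\phi/p))$. It yields Corollary 7 of [1] without any filtering of the output.

**Corollary 4** *Suppose that a reduced Pareto set of $\Pi$ can be generated in pseudopolynomial time. Then the Pareto set of a $\phi$-perturbed input can be generated, with failure probability at most $p$, in time polynomial in the input size, $\phi$, and $1/p$.*

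**PROOF.** Let $a=\lceil\log_2(4m/p)\rceil$ and $b=\lceil\log_2(32m^4\phi^2/p)\rceil$. Of each coefficient, read the $a$ bits before and the $b$ bits after the binary point. Run the given algorithm on the resulting integers, which are smaller than $2^{a+b}=O(m^5\phi^2/p^2)$.

By Markov's inequality, all coefficients are below $2^a$ except with probability $2m2^{-a}\le p/2$. In that case the algorithm returns a reduced Pareto set of the rounded input. By Theorem 3, the only such set is $\mathcal P$, except with probability $p/2$. $\square$

We now prepare the proof of Theorem 3. Here and in Sections 3.3 and 3.4, only the costs are random, and $w:\mathcal S\to\mathbb R$ is an arbitrary fixed function, possibly with ties. For a budget $t\in\mathbb R$, let $\mathcal S_t=\{S\in\mathcal S: w(S)\le t\}$. The *staircase* of $\mathcal S$ is the non-increasing function
$$F(t)=\min\{c(S):S\in\mathcal S_t\},$$
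where $\min\emptyset=\infty$. We write $F(t^-)$ for its left limit and call $t$ a *step* if $F(t)<F(t^-)$. The steps correspond to the points of the Pareto curve. Only at the first step is $F(t^-)$ infinite.

For an edge $e$, define
$$A_e(t)=\min\{c(S):S\in\mathcal S_t,\ e\notin S\},\qquad B_e(t)=\min\{c(S\setminus\{e\}):S\in\mathcal S_t,\ e\in S\}.$$
Then $A_e$ is the staircase of the solutions avoiding $e$, and $c(e)+B_e$ is the staircase of the solutions containing $e$. In particular,
$$F=\min\{A_e,\ c(e)+B_e\}.\tag{1}$$
Neither $A_e$ nor $B_e$ depends on $c(e)$.

### 3.3 Estimating the Number of Steps

**Lemma 5** *For every family $\mathcal S\subseteq2^E$ and every fixed $w$, the expected number of steps of $F$ is at most $m^2\phi+1$.*

**PROOF.** Let $t$ be a step other than the first. Choose solutions $S$ and $S'$ that attain $F(t)$ and $F(t^-)$, respectively. Since $c(S)<c(S')$ and costs are non-negative, there is an edge $e\in S'\setminus S$. For this edge, $F(t)=A_e(t)$ and $F(t^-)=c(e)+B_e(t^-)$. Together with (1), this gives
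$$A_e(t)<c(e)+B_e(t^-)\le A_e(t^-).\tag{2}$$

It remains to count, for each edge $e$, the values $t$ that satisfy (2). Fix all costs except $c(e)$. This fixes $A_e$ and $B_e$, and only steps of $A_e$ can satisfy (2). The first step of $A_e$ contributes at most $1$. At each later step, (2) confines $c(e)$ to an interval of length at most $A_e(t^-)-A_e(t)$. These lengths telescope to at most $c(E\setminus\{e\})$, because all finite values of $A_e$ lie between $0$ and this number.

The expected number of $t$ satisfying (2) is therefore at most
$$1+\phi\cdot\mathbf E\big[c(E\setminus\{e\})\big]\le1+\phi(m-1)\le m\phi .$$
Summing over $e$ and adding the first step of $F$ proves the lemma. $\square$

### 3.4 Estimating the Size of the Smallest Gap

We say that $c$ is *$\delta$-isolating for $w$* if, for every $t$ with $|\mathcal S_t|\ge2$, the costs of the cheapest and the second cheapest member of $\mathcal S_t$ differ by more than $\delta$.

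**Lemma 6** *For every fixed $w$ and every $\delta\ge0$, the probability that $c$ is not $\delta$-isolating for $w$ is at most $8m^3\phi^2\delta$.*

**PROOF.** Suppose that the costs of the two cheapest members of some $\mathcal S_t$ differ by at most $\delta$. Let $e$ be an edge that lies in exactly one of them. Then one is a cheapest member avoiding $e$ and the other is a cheapest member containing $e$, so their costs are $A_e(t)$ and $c(e)+B_e(t)$. Hence $c(e)$ is within distance $\delta$ of the set
$$X_e=\{A_e(t)-B_e(t): t\in\mathbb R,\ A_e(t)<\infty,\ B_e(t)<\infty\}.$$

Every element of $X_e$ is attained at a step of $A_e$ or of $B_e$. Lemma 5, applied to the solutions avoiding $e$ and to those containing $e$, gives $\mathbf E[|X_e|]\le2(m^2\phi+1)\le4m^2\phi$. Since $X_e$ does not depend on $c(e)$, the probability that $c(e)$ is within distance $\delta$ of $X_e$ is at most
$$2\delta\phi\cdot\mathbf E[|X_e|]\le8m^2\phi^2\delta .$$
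A union bound over the edges completes the proof. $\square$

Although Theorem 3 does not need it, Lemma 6 also gives the key estimate of [1]. Let $\Delta_{\min}$ be the smallest cost difference between two distinct Pareto optimal solutions, or $\infty$ if there is only one such solution.

**Corollary 7** *For every fixed $w$ and every $\varepsilon\ge0$, we have $\mathbf{Pr}[\Delta_{\min}\le\varepsilon]\le8m^3\phi^2\varepsilon$.*

**PROOF.** Let $S\ne S'$ be Pareto optimal with $w(S')\le w(S)$. Then $S$ is a cheapest member of $\mathcal S_{w(S)}$, and $S'$ is another member. If $c$ is $\varepsilon$-isolating for $w$, then $c(S')>c(S)+\varepsilon$. $\square$

If the expectations are bounded by $\mu$ instead of $1$, the density bound forces $2\phi\mu\ge1$. Dividing the costs by $\mu$ and using $2\phi\mu$ as the density bound then gives $32m^3\phi^2\mu\varepsilon$. This implies the bound $2(6\varepsilon m^5\phi^2\mu)^{1/3}$ of [1, Theorems 8 and 13], since it is the smaller of the two whenever the latter is below $1$.

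### 3.5 Proof of Theorem 3

Let $\delta=m2^{-b}$. Rounding lowers the cost of every solution by an amount between $0$ and $\delta$.

Suppose that $c$ is $\delta$-isolating for $w$. Then every non-empty $\mathcal S_t$ has a unique cheapest member, and it is the same for $c$ and for $\lfloor c\rfloor_b$. For either cost function, these cheapest members are exactly the Pareto optimal solutions. Indeed, a Pareto optimal solution $S$ is cheapest in $\mathcal S_{w(S)}$. Conversely, a solution that is at least as good in both criteria as the cheapest member of $\mathcal S_t$ lies in $\mathcal S_t$, and so by uniqueness it is that member. Thus,
$$\mathcal P(c,w)=\mathcal P(\lfloor c\rfloor_b,w),$$
and no two members of this set agree in both $\lfloor c\rfloor_b$ and $w$. By Lemma 6, applied conditionally on the weights, this holds except with probability $8m^3\phi^2\delta$.

Now condition on the costs instead, and exchange the roles of the criteria. The fixed function is $\lfloor c\rfloor_b$, and the random one is $w$. The same argument shows that, except with probability $8m^3\phi^2\delta$,
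$$\mathcal P(\lfloor c\rfloor_b,w)=\mathcal P(\lfloor c\rfloor_b,\lfloor w\rfloor_b),$$
and no two members of this set agree in both $\lfloor c\rfloor_b$ and $\lfloor w\rfloor_b$. The two failure probabilities add up to $16m^4\phi^22^{-b}\le p$. $\square$

## 4 Conclusions

We derived the main theorem of [1] from the decomposition (1) and two short estimates in which a single cost is left random. The first counts the steps of a staircase. The second shows that $c(e)$ is unlikely to come close to any of the few thresholds defined by the staircases $A_e$ and $B_e$.

Both estimates use the fact that, with two criteria, the sets $\mathcal S_t$ form a chain. The argument as given therefore does not cover three or more criteria. We also have not determined whether the dependence on $m$ and $\phi$ in Lemma 6 is best possible.
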